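\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\G}{\mathcal G}
\newcommand{\const}{\mathscr C}
\newcommand{\LL}{\mathscr L}
\newcommand{\KK}{\mathbb K}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\T}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\init}{in}
\DeclareMathOperator*{\Res}{Res}

\title{On the existence of closed forms for\\ $G$-Wishart normalising constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian inference for Gaussian graphical models requires the $\G$-Wishart normalising constant, which has a simple formula when $\G$ is chordal. Roverato conjectured an extension to all graphs, which Wong, Moffa and Kuipers recently disproved. We show that no other formula can take its place. For every non-chordal graph, the constant cannot be built from the scale matrix using algebraic functions, exponentials and indefinite integrals, except possibly when the shape parameter $\delta$ is an integer of one particular parity. This exception does occur: for even $\delta$ we obtain an elementary formula for every graph without a $K_4$ minor, including all cycles. Wheels have a closed form exactly for odd $\delta$, while grids with at least three rows and columns have none for any $\delta$.
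\end{abstract}

\section{Introduction}

Under the conjugate prior, the marginal likelihood of a Gaussian graphical model is a ratio of two values of the \emph{$\G$-Wishart normalising constant} \cite{Roverato}
\begin{equation}\label{eq:C}
\const_\G(\delta,D):=\int_{\mathbb S^n_{++}(\G)}\det(K)^{\frac{\delta-2}{2}}e^{-\frac{\tr(KD)}2}\dd K .
\end{equation}
Here $\G$ is a graph on $n$ vertices, $\delta>0$, and $D$ belongs to the cone $\mathbb S^n_{++}$ of real symmetric positive definite matrices. We write $\mathbb S^n(\G)$ for the symmetric matrices whose off-diagonal entries vanish outside the edges of $\G$, and $\mathbb S^n_{++}(\G)$ for the positive definite ones among them. Observing $N$ data points adds $N$ to $\delta$ and the scatter matrix to $D$.

A \emph{hole} is an induced cycle of length at least 4, and a graph without holes is \emph{chordal}. For a chordal graph \cite{Dawid},
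\begin{equation}\label{eq:chordal}
\const_\G(\delta,D)=\const_\G(\delta,I_n)\prod_A\det(D_A)^{-m(A)\frac{\delta+|A|-1}{2}},
\end{equation}
where $D_A$ is a principal submatrix and $m(A)$ is the number of nodes minus the number of edges labelled $A$ in a junction tree. For other graphs there are expressions involving differential operators and infinite series \cite{Uhler}, and a Fourier integral with one variable for each edge of a chordal completion that is absent from $\G$ \cite{Fourier}. In practice one uses Monte Carlo integration \cite{AKM} or approximations \cite{MML}.

Roverato \cite{Roverato} conjectured that, for every graph, $\const_\G(\delta,D)/\const_\G(\delta,I_n)$ is a product of powers of two determinants, both computed from the PD-completion of $D$. Wong, Moffa and Kuipers \cite{WMK} disproved this using the cycle of length 4, identified the conjectured expression as a saddle-point approximation, and derived its first correction. Their work leaves open the question behind the conjecture, namely whether \emph{some} formula expresses $\const_\G(\delta,D)$ in terms of $D$ and $\const_\G(\delta,I_n)$. It is often said that closed forms are available only for chordal graphs, but we know of no theorem to this effect. The closest results concern the maximum likelihood estimator, which is rational exactly for chordal graphs \cite{SU}, and whose algebraic degree has been determined for graphs that are one edge away from being chordal \cite{Metya}. Further explicit constants have been found for models with colour symmetries \cite{CGIK}.

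We use the classical notion of a Liouvillian function \cite{vdPS}. A function of $D$ has a \emph{closed form} if, on some non-empty connected open subset of $\mathbb S^n_{++}$, it belongs to the last field of a tower
\[
\C(D)=\mathbb F_0\subseteq\mathbb F_1\subseteq\dots\subseteq\mathbb F_r,\qquad \mathbb F_j=\mathbb F_{j-1}(g_j).
\]
Here $\C(D)$ is the field of rational functions of the entries of $D$, and each $g_j$ is a complex-valued analytic function such that
\begin{itemize}
\item $g_j$ is algebraic over $\mathbb F_{j-1}$, or
\item all first partial derivatives of $g_j$ lie in $\mathbb F_{j-1}$, or
\item all first partial derivatives of $g_j$, divided by $g_j$, lie in $\mathbb F_{j-1}$.
\end{itemize}
This allows the elementary functions, error functions, incomplete gamma and beta functions, polylogarithms and their compositions. It also allows the PD-completion, which is algebraic, and arbitrary constants such as $\const_\G(\delta,I_n)$. In particular it contains Roverato's expression, multiplied by any finite number of saddle-point corrections. Let
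\[
\LL(\G):=\{\delta>0:\ \const_\G(\delta,\cdot)\text{ has a closed form}\},
\]
where the formula may depend on $\G$ and $\delta$ in any way.

\begin{theorem}\label{thm:main}
If $\G$ is chordal, then $\LL(\G)=(0,\infty)$. If $\G$ is not chordal, then $\LL(\G)$ is one of the three sets
\[
\{2,4,6,\dots\},\qquad\{1,3,5,\dots\},\qquad\emptyset .
\]
\end{theorem}

A non-chordal graph therefore never has closed forms for two consecutive sample sizes. When $\delta\notin\LL(\G)$, the mean of the $\G$-Wishart distribution has no closed form either, because its entries are constant multiples of the partial derivatives of $\log\const_\G(\delta,\cdot)$.

The integer exceptions cannot be removed, and they give new exact formulae.

\begin{theorem}\label{thm:even}
Let $\G$ have no $K_4$ minor and let $\delta$ be a positive even integer. Then $\const_\G(\delta,D)$ is a polynomial in the angles
\[
\theta_e=\arccos\frac{D_{pq}}{\sqrt{D_{pp}D_{qq}}},\qquad e=\{p,q\}\text{ an edge of }\G,
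\]
whose coefficients are algebraic functions of $D$. It can be computed by finitely many residue evaluations.
\end{theorem}

\begin{corollary}\label{cor:examples}
All three sets in Theorem~\ref{thm:main} occur:
\begin{enumerate}
\item[(i)] $\LL(\G)=\{2,4,6,\dots\}$ for every non-chordal graph without a $K_4$ minor, such as a cycle of length at least 4;
\item[(ii)] $\LL(\G)=\{1,3,5,\dots\}$ if $\G$ is obtained from a graph in (i) by adding a vertex adjacent to all others, such as a wheel;
\item[(iii)] $\LL(\G)=\emptyset$ for the $j\times k$ grid with $j,k\geq3$.
\end{enumerate}
\end{corollary}

To prove Theorem~\ref{thm:main}, we first show that a closed form has a consequence which is preserved by limits. By letting correlations tend to one, we then turn any non-chordal graph into a non-chordal graph that is one edge short of being chordal. There the Fourier integral of \cite{Fourier} is one-dimensional, and it degenerates to a Gauss hypergeometric function that does not have the required property.

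\section{A consequence of a closed form}\label{sec:solvable}

Let $\KK$ be an algebraically closed field of characteristic zero with a derivation $'$, and let $\KK[\partial]$ be its ring of linear differential operators. We call a non-zero $P\in\KK[\partial]$ \emph{solvable} if it is a product of operators of order at most one. Equivalently, all composition factors of the module $\KK[\partial]/\KK[\partial]P$ have dimension one. By the Jordan--H\"older theorem, factors of solvable operators are solvable, and so are least common left multiples of solvable operators.

An element $F$ of a differential extension field is \emph{solvable over $\KK$} if a solvable operator annihilates it. In that case its annihilator of minimal order is solvable, and every element of $\KK[\partial]F$ is solvable over $\KK$.

The next lemma is a form of a classical valuation argument, see Rosenlicht \cite{Rosenlicht}. We include the proof because we need it both for towers and for limits. Let $\eps$ be transcendental over $\KK$ with $\eps'/\eps\in\KK[\eps]$, and let $\KK_1$ be the algebraic closure of $\KK(\eps)$. It embeds in the field of Puiseux series in $\eps$ over $\KK$, with the derivation acting term by term. For non-zero $P\in\KK_1[\partial]$, written with its coefficients on the left, let $\init(P)\in\KK[\partial]$ be the coefficient of the lowest power of $\eps$ in $P$.

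\begin{lemma}\label{lem:descent}
\begin{enumerate}
\item[(i)] If $P$ is solvable over $\KK_1$, then $\init(P)$ is solvable over $\KK$.
\item[(ii)] If $F$ is solvable over $\KK_1$ and is annihilated by some non-zero $P\in\KK[\partial]$, then $F$ is solvable over $\KK$.
\end{enumerate}
\end{lemma}

\begin{proof}
The derivation preserves the series with only non-negative powers of $\eps$, and also those with only positive powers. Setting $\eps=0$ is therefore a ring homomorphism on operators without negative powers. Let $\eps^\rho$ be the lowest power in an operator $R$, and let $c$ be the constant term of $\eps'/\eps$. Since $\partial\,\eps^\rho=\eps^\rho(\partial+\rho\eps'/\eps)$, we have
\begin{equation}\label{eq:in}
\init(QR)=\init(Q)\big|_{\partial\mapsto\partial+\rho c}\cdot\init(R).
\end{equation}
The substitution is an automorphism of $\KK[\partial]$ that preserves the order, and $\init$ does not increase the order. This gives (i).

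For (ii) we use induction on the order of $P$, and may assume $F\neq0$. The minimal annihilator of $F$ over $\KK_1$ is solvable, has positive order and divides $P$ on the right. Hence $P=QR$ over $\KK_1$ with $R$ of order one. As $\init(P)=P$, comparing orders in Equation~(\ref{eq:in}) shows that $\init(R)$ has order one. So $P=Q_0(\partial-a)$ over $\KK$. The element $(\partial-a)F$ is solvable over $\KK_1$ and annihilated by $Q_0$. By induction it is solvable over $\KK$, and therefore so is $F$.
\end{proof}

Now let $F(z,y)$ be an analytic function on a connected open set, where $z$ is a real variable and $y$ is a possibly empty list of real parameters. We call $F$ \emph{solvable} if it is solvable over the algebraic closure of $\C(z,y)$, with derivation $\partial/\partial z$.

A solvable annihilator has finitely many conjugates over $\C(z,y)$. Their monic least common left multiple is solvable and has rational coefficients. After clearing denominators, we see that a solvable function has a solvable annihilator with coefficients in $\C[z,y]$. In particular, solvability can be checked on any non-empty open subset. It is preserved when $F$ is multiplied by a product $h$ of powers of algebraic functions, since this replaces $\partial$ by $\partial-h'/h$.

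\begin{lemma}\label{lem:limit}
Let $F(z,y,\eps)$ be solvable, with $(z,y)$ in a connected open set and $0<\eps<\eps_0$. Suppose that, for some function $c(\eps)$, the product $c(\eps)F$ converges as $\eps\to0$ to an analytic function $F_0(z,y)$, together with all its derivatives in $z$. Then $F_0$ is solvable.
\end{lemma}

\begin{proof}
Take a solvable annihilator $P$ of $F$ with polynomial coefficients, not all divisible by $\eps$. Letting $\eps\to0$ in $P(c(\eps)F)=0$ gives $\init(P)F_0=0$. Now apply Lemma~\ref{lem:descent}(i) with $\eps'=0$.
\end{proof}

We call the pair $(\G,\delta)$ \emph{solvable} if $\const_\G(\delta,D(z,y))$ is solvable for every analytic family $D(z,y)\in\mathbb S^n_{++}$ whose entries are algebraic functions. The link with closed forms uses the following lemma, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:shift}
\begin{enumerate}
\item[(i)] For each $\G$ and all sufficiently large $\delta$, the partial derivatives of all orders of $\const_\G(\delta,\cdot)$ span a finite-dimensional space over $\C(D)$.
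\item[(ii)] For every $\delta>0$, we have $\delta\in\LL(\G)$ if and only if $\delta+2\in\LL(\G)$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:closed}
For each $\G$, if $\delta\in\LL(\G)$ is sufficiently large, then $(\G,\delta)$ is solvable.
\end{proposition}

\begin{proof}
Given a family $D(z,y)$, introduce a symmetric matrix $Y$ of further parameters and put
\[
F(z,y,Y)=\const_\G(\delta,D(z,y)+Y).
\]
The set where $D(z,y)+Y$ is positive definite is connected, and $(z,y,Y)\mapsto D(z,y)+Y$ is a submersion from it onto $\mathbb S^n_{++}$. We can therefore pull back the tower of a closed form to a connected open subset, without any denominator becoming identically zero.

Let $\KK_j$ be the algebraic closure of the field generated by $z,y,Y$ and the pull-back of $\mathbb F_j$. Then $\KK_0$ is the algebraic closure of $\C(z,y,Y)$. By the chain rule, each $g_j$ is algebraic over $\KK_{j-1}$ or has $g_j'$ or $g_j'/g_j$ in $\KK_{j-1}$.

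Since $F\in\KK_r$, it is solvable over $\KK_r$. By Lemma~\ref{lem:shift}(i), it is annihilated by a non-zero operator over $\KK_0$. We apply Lemma~\ref{lem:descent}(ii) with $\eps=1/g_j$ at each transcendental step, from the top of the tower downwards, and conclude that $F$ is solvable. Finally, Lemma~\ref{lem:limit} allows us to set the entries of $Y$ to zero one at a time.
\end{proof}

\section{Strong correlations change the graph}

In this section, we show that solvability passes from $\G$ to certain other graphs. Let $\{p,q\}$ be an edge of $\G$. The \emph{Kelmans move} \cite{Kelmans} on this edge replaces each edge $\{q,v\}$, with $v\neq p$ not adjacent to $p$, by $\{p,v\}$. In the resulting graph $\G'$, the closed neighbourhoods of $p$ and $q$ are the union and the intersection of their closed neighbourhoods in $\G$. Exchanging $p$ and $q$ gives an isomorphic graph, and deleting $q$ from $\G'$ gives the contraction of $\{p,q\}$ in $\G$.

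\begin{lemma}\label{lem:move}
Let $\delta>2$ and let $(\G,\delta)$ be solvable. Then $(\G',\delta)$ is solvable if $\G'$ is obtained from $\G$ by
\begin{enumerate}
\item[(i)] a Kelmans move, or
\item[(ii)] contracting an edge whose end vertices have at most one common neighbour.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $0<\eps<1$, define the matrix $B_\eps$ by $(B_\eps x)_q=x_p+\eps x_q$ and $(B_\eps x)_v=x_v$ for $v\neq q$. With $s$ the number of common neighbours of $p$ and $q$, we claim that
\begin{equation}\label{eq:kelmans}
\lim_{\eps\to0}\eps^{\delta+1+s}\,\const_\G(\delta,B_\eps DB_\eps^\T)=\const_{\G'}(\delta,D),
\end{equation}
locally uniformly over complex symmetric $D$ with positive definite real part.

In Equation~(\ref{eq:C}), substitute $\tilde K=B_\eps^\T KB_\eps$, so that $\det(\tilde K)=\eps^2\det(K)$. The entries that change are
\begin{gather*}
\tilde K_{pp}=K_{pp}+2K_{pq}+K_{qq},\qquad \tilde K_{pq}=\eps(K_{pq}+K_{qq}),\qquad \tilde K_{qq}=\eps^2K_{qq},\\
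\tilde K_{pv}=K_{pv}+K_{qv},\qquad \tilde K_{qv}=\eps K_{qv}\qquad(v\neq p,q).
\end{gather*}
Let $K'\in\mathbb S^n(\G')$ consist of the entries of $\tilde K$ on the diagonal and on the edges of $\G'$. The map $K\mapsto K'$ is a linear bijection from $\mathbb S^n(\G)$ to $\mathbb S^n(\G')$ with Jacobian $\eps^{3+s}$. The only other non-zero entries of $\tilde K$ are $\tilde K_{qv}=\eps K'_{pv}$, for the edges $\{q,v\}$ that were moved.

The expression under the limit in Equation~(\ref{eq:kelmans}) is thus the integral over $K'\in\mathbb S^n(\G')$ of $\det(\tilde K)^{\frac{\delta-2}2}e^{-\tr(\tilde KD)/2}$, taken as zero when $\tilde K$ is not positive definite. This is a continuous function of $\tilde K$, and $\tilde K\to K'$. In the Frobenius norm $\|K'\|\leq\|\tilde K\|\leq2\|K'\|$, so the integrand is bounded by a fixed power of $\|K'\|$ times $e^{-c\|K'\|}$, with $c>0$ locally uniform in $D$. Dominated convergence proves the claim.

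Since the functions are holomorphic in $D$, their derivatives converge too. If $D(z,y)$ is an algebraic family, then so is $B_\eps D(z,y)B_\eps^\T$, and Lemma~\ref{lem:limit} gives (i).

(ii) Let $\mathcal H$ be the result of the Kelmans move on the edge. The neighbours of $q$ in $\mathcal H$ form a clique $A$, and deleting $q$ gives $\G'$. Hence the Schur complement of $K_{qq}$ in a matrix $K\in\mathbb S^n_{++}(\mathcal H)$ ranges over $\mathbb S^{n-1}_{++}(\G')$, independently of row $q$. Integrating over that row, with $q$ listed last, gives
\[
\const_{\mathcal H}(\delta,\operatorname{diag}(D,1))=c\,\det(D_A)^{-\frac12}\,\const_{\G'}(\delta,D)
\]
for a constant $c>0$. The factor is algebraic, so (ii) follows from (i).
\end{proof}

\section{Reduction to one missing edge}

Repeated Kelmans moves eventually destroy every hole. We stop just before this happens. The two pairs of non-adjacent vertices in a hole of length 4 are its \emph{diagonals}, and we write $pq$ for $\{p,q\}$.

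\begin{lemma}\label{lem:graph}
Every non-chordal graph can be transformed by Kelmans moves into a graph $\G$ with a hole $abcd$ such that adding the edge $ac$ makes $\G$ chordal.
\end{lemma}

\begin{proof}
Call an edge \emph{active} if the closed neighbourhoods of its end vertices are not nested. Every edge of a hole is active. A move on an active edge strictly increases the sum of the squared degrees. We can therefore reach a non-chordal graph $\G$ for which every move on an active edge gives a chordal graph.

All holes of $\G$ have length 4, since contracting an edge of a longer hole leaves a hole. Moreover, for every hole $H$:
\begin{quote}
$(*)$ An active edge that is not an edge of $H$ joins a vertex $v\in H$ to a vertex $u\notin H$. The vertex $u$ is adjacent to the vertex of $H$ opposite $v$, and is not adjacent to both neighbours of $v$ in $H$.
\end{quote}
Indeed, a move on an edge disjoint from $H$ leaves $H$ intact. If $u$ is not adjacent to the vertex opposite $v$, then the vertex receiving the union of the neighbourhoods replaces $v$ in $H$. If $u$ is adjacent to both neighbours of $v$, then the vertex receiving the intersection does so. In each case a hole would survive the move.

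Let $H'\neq H$ be another hole and take $u\in H'\setminus H$. By $(*)$, both neighbours of $u$ in $H'$ lie in $H$. So any two distinct holes share a diagonal.

Fix a hole $H=abcd$, and suppose that one other hole has the diagonal $ac$ while another has the diagonal $bd$. By the last paragraph and $(*)$, after relabelling, there are $u,u'\notin H$ such that $u$ is adjacent to $a,c$ but not $b$, and $u'$ is adjacent to $b,d$ but not $a$. Then $uabc$ and $u'bad$ are distinct holes, with diagonals $ub,ac$ and $u'a,bd$ respectively. They share no diagonal, which is impossible. We may therefore assume that every hole of $\G$ has the diagonal $ac$.

It follows that a hole of $\G+ac$ must use the edge $ac$. Suppose there is one, with consecutive vertices $c,a,p,p'$. Then $p$ is not adjacent to $c$, so $p\notin H$, and by $(*)$ the edge $ap$ is not active in $\G$. Since $p'$ is adjacent to $p$ but not to $a$, the closed neighbourhood of $a$ in $\G$ is contained in that of $p$. Thus $p$ is adjacent to $b$ and $d$, and $pbcd$ is a hole of $\G$ without the diagonal $ac$. This contradiction shows that $\G+ac$ is chordal.
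\end{proof}

\section{The constant as a hypergeometric function}

Let $a,c$ be non-adjacent vertices of any graph $\G$, and put $\G^*=\G+ac$. For $D\in\mathbb S^n_{++}$, let $D[t]$ be $D$ with the entries $D_{ac}=D_{ca}$ replaced by $t$. The Fourier formula of \cite{Fourier,WMK} reads
\begin{equation}\label{eq:fourier}
\const_\G(\delta,D)=\frac1{2\pi i}\int_{D_{ac}-i\infty}^{D_{ac}+i\infty}\const_{\G^*}(\delta,D[t])\dd t .
\end{equation}
This is the inversion, at $K_{ac}=0$, of the Laplace transform in the variable $K_{ac}$. On the line of integration,
\begin{equation}\label{eq:decay}
\const_{\G^*}(\delta,D[t])=O\big(|t|^{-\delta-1}\big)\qquad\text{as }|t|\to\infty .
\end{equation}
To see this, integrate first over the $2\times2$ Schur complement of $K$ indexed by $a,c$. This produces the factor $(D_{aa}D_{cc}-t^2)^{-\frac{\delta+1}2}$, and the modulus of the remaining integral is at most its value at $t=D_{ac}$.

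For the rest of this section, let $\G$ have a hole $abcd$ and let $\G^*=\G+ac$ be chordal. Let $s$ be the number of common neighbours of $a,c$. Let $s_b$ and $s_d$ be the numbers of common neighbours of $a,b,c$ and of $a,d,c$. Define
\begin{equation}\label{eq:exponents}
\lambda=\frac{\delta+2+s_b}2,\qquad\mu=\frac{\delta+2+s_d}2,\qquad\nu=\frac{\delta+1+s}2-\lambda-\mu .
\end{equation}
As $s_b,s_d\leq s-2$, both $\lambda+\nu$ and $\mu+\nu$ are positive multiples of $\frac12$.

We take $D$ to have unit diagonal and to agree with $I_n$ outside the block indexed by $a,b,c,d$. With $D_{ab}=\cos\theta_{ab}$ and $D_{bc}=\cos\theta_{bc}$,
\[
\det\big(D[t]_{\{a,b,c\}}\big)=q_b(t):=(b_+-t)(t-b_-),\qquad b_\pm=\cos(\theta_{ab}\mp\theta_{bc}).
\]
We define $q_d$ and $d_\pm$ in the same way. Any numbers $-1\leq b_-<b_+\leq1$ arise from the angles $\frac12(\arccos b_-\pm\arccos b_+)$, whose cosines are algebraic functions of $b_\pm$. If the intervals $(b_-,b_+)$ and $(d_-,d_+)$ overlap, we obtain a positive definite $D$ by taking $D_{ac}$ in the overlap and choosing $D_{bd}$ so that the partial correlation of $b,d$ given $a,c$ vanishes.

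For a non-empty clique $B$ of $\G^*$, the nodes of a junction tree containing $B$ form a subtree, so $\sum_{A\supseteq B}m(A)=1$. Applying this also to $B\cup\{v\}$, for each vertex $v$, shows that $\sum_{A\supseteq B}m(A)|A|$ is $|B|$ plus the number of common neighbours of $B$. No clique contains both $b$ and $d$. Taking $B=\{a,b,c\}$, $\{a,d,c\}$ and $\{a,c\}$, we can collect the factors of Equation~(\ref{eq:chordal}) that involve $t$, and Equation~(\ref{eq:fourier}) becomes
\begin{equation}\label{eq:J}
\const_\G(\delta,D)=\frac{h(D)}{2\pi i}\int_{D_{ac}-i\infty}^{D_{ac}+i\infty}q_b(t)^{-\lambda}\,q_d(t)^{-\mu}\,(1-t^2)^{-\nu}\dd t .
\end{equation}
Here $h(D)$ is a positive constant times a product of powers of $1-D_e^2$ over the four edges $e$ of the hole. Each linear factor in the integrand has positive real part, and we use its principal power.

We will degenerate this integral to
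\[
J(z)=\frac1{2\pi i}\int_{\tau_0-i\infty}^{\tau_0+i\infty}(1-\tau)^{-\alpha_1}\,\tau^{-\alpha_2}\,(\tau-z)^{-\alpha_3}\dd\tau,\qquad 0<z<\tau_0<1 .
\]

\begin{lemma}\label{lem:gauss}
Let $\alpha=\alpha_1+\alpha_2+\alpha_3>1$ and $\alpha_2+\alpha_3>0$. Suppose that none of $\alpha_1,\alpha_2,\alpha_3,\alpha$ is an integer, but that $\alpha_j+\alpha_k$ is an integer for some $j\neq k$. Then $J$ is not solvable.
\end{lemma}

\begin{proof}
Expand in powers of $z/\tau$ and use Cauchy's beta integral
\[
\frac1{2\pi i}\int(1-\tau)^{-x}\tau^{-y}\dd\tau=\frac{\Gamma(x+y-1)}{\Gamma(x)\Gamma(y)} .
\]
This gives
\[
J(z)=\frac{\Gamma(\alpha-1)}{\Gamma(\alpha_1)\Gamma(\alpha_2+\alpha_3)}\;{}_2F_1(\alpha_3,\alpha-1;\alpha_2+\alpha_3;z),
\]
which is a non-zero solution of a hypergeometric equation. The monodromy group of the equation for ${}_2F_1(x_1,x_2;x_3;z)$ is irreducible when none of $x_1,x_2,x_3-x_1,x_3-x_2$ is an integer \cite[Section~3]{BH}. Here these numbers are $\alpha_3,\alpha-1,\alpha_2,1-\alpha_1$, so the group is irreducible.

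The differences of the local exponents at $0,1,\infty$ are, up to sign, the three numbers $1-\alpha_j-\alpha_k$. One local monodromy matrix $M$ therefore has a repeated eigenvalue. It is not scalar, since the group is generated by $M$ and one other matrix and would then be reducible. Hence all positive powers of $M$ fix exactly one line.

Suppose $J$ were solvable. Its minimal annihilator would be a solvable right factor of the hypergeometric operator, so some solution would have an algebraic logarithmic derivative. The line spanned by this solution has a finite orbit under the monodromy group. A positive power of $M$ fixes every line in the orbit, so the orbit is a single line. This contradicts irreducibility.
\end{proof}

\begin{proposition}\label{prop:core}
If at least two of $\lambda,\mu,\nu$ are not integers, then $(\G,\delta)$ is not solvable.
\end{proposition}

\begin{proof}
We use one of the following three families, with $0<z<1$ and $0<\eps<1$.
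\[
\begin{array}{c|l|c|c|c|c}
 &\text{condition}&(b_-,b_+)&(d_-,d_+)&t&(\alpha_1,\alpha_2,\alpha_3)\\ \hline
\mathrm{I}&\lambda+\mu\in\Z,\ \lambda\notin\Z&(\eps z,\eps)&(0,1)&\eps\tau&(\lambda,\mu,\lambda)\\
\mathrm{II}&\mu+\nu\in\Z,\ \mu,\lambda+\mu\notin\Z&(-1,1-\eps z)&(1-\eps,1-\eps z)&1-\eps\tau&(\mu,\nu,\lambda+\mu)\\
\mathrm{III}&\lambda-\mu\in\Z,\ \delta\notin\Z&(2z-1,1)&(2z-1,1)&2\tau-1&(\lambda+\mu+\nu,\nu,\lambda+\mu)
\end{array}
\]

First we check that one of the conditions holds, possibly after exchanging $b$ and $d$. If $\delta$ is an integer, then $\lambda,\mu,\nu\in\frac12\Z$. Either $\lambda$ and $\mu$ are both non-integers, which is Case I, or we may assume that $\mu$ and $\nu$ are non-integers and $\lambda$ is an integer, which is Case II. If $\delta$ is not an integer, then none of $\lambda,\mu,\nu$ is an integer, and $\lambda-\mu\in\frac12\Z$. Outside Case III, one of $\lambda+\nu$ and $\mu+\nu$ is an integer, say the latter. We are then in Case I or II, according to whether $\lambda+\mu$ is an integer.

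Next, the exponents satisfy the hypotheses of Lemma~\ref{lem:gauss}. The two inequalities follow from $\lambda,\mu>1$ and $\lambda+\nu,\mu+\nu>0$. The remaining hypotheses hold as follows.
\begin{itemize}
\item In Case I, modulo 1 we have $\alpha_1\equiv\alpha_3\equiv\alpha\equiv-\alpha_2\equiv\lambda$, and $\alpha_2+\alpha_3\in\Z$.
\item In Case II, modulo 1 we have $\alpha_1\equiv-\alpha_2\equiv\mu$ and $\alpha_3\equiv\alpha\equiv\lambda+\mu$, and $\alpha_1+\alpha_2\in\Z$.
\item In Case III, modulo 1 we have $2\alpha_1\equiv-2\alpha_2\equiv\alpha_3\equiv\alpha\equiv\delta$, and $\alpha_1+\alpha_2=(\lambda-\mu)+2(\mu+\nu)\in\Z$.
\end{itemize}

Suppose now that $(\G,\delta)$ is solvable. Taking $D_{ac}$ to be the value of $t$ at $\tau=\frac{1+z}2$, each row defines an analytic family of positive definite matrices with algebraic entries. The integral in Equation~(\ref{eq:J}) is therefore a solvable function along this family. We substitute for $t$ as in the table. Up to a non-zero factor independent of $z$ and $\tau$, the integrand becomes that of $J$ multiplied by
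\[
(1-\eps\tau)^{-\mu-\nu}(1+\eps\tau)^{-\nu},\qquad(1-\eps\tau/2)^{-\lambda-\nu},\qquad 1,
\]
in Cases I, II and III respectively.

These multipliers tend to 1 as $\eps\to0$. On a line $\operatorname{Re}\tau=\tau_0$, the second is bounded uniformly in $\eps$. The first is uniformly $O\big((1+|\tau|)^{\max(0,-\nu)}\big)$, and in that case $\alpha-\max(0,-\nu)>2\lambda>1$. By dominated convergence, the rescaled integral tends to $J(z)$, locally uniformly for complex $z$ near $(0,1)$. Lemma~\ref{lem:limit} then shows that $J$ is solvable, contradicting Lemma~\ref{lem:gauss}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The chordal case is Equation~(\ref{eq:chordal}). Let $\G$ be non-chordal, let $\G'$ be a graph obtained from it by Lemma~\ref{lem:graph}, and define $\lambda,\mu,\nu$ for $\G'$ by Equation~(\ref{eq:exponents}).

Suppose $\delta\in\LL(\G)$. Replacing $\delta$ by $\delta+2$ changes $\lambda,\mu,\nu$ by integers, so by Lemma~\ref{lem:shift}(ii) we may assume that $\delta$ is large. Then $(\G,\delta)$ is solvable by Proposition~\ref{prop:closed}, and $(\G',\delta)$ is solvable by Lemma~\ref{lem:move}(i). By Proposition~\ref{prop:core}, at least two of $\lambda,\mu,\nu$ are integers.

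This forces $\delta$ to be an integer. Since increasing $\delta$ by one changes each of $\lambda,\mu,\nu$ by $\pm\frac12$, it also determines the parity of $\delta$. So $\LL(\G)$ lies in one parity class of the positive integers. By Lemma~\ref{lem:shift}(ii), it is either that whole class or empty.
\end{proof}

\section{Elementary formulae for even $\delta$}

We now turn to the exceptional values. The angles $\theta_e$ are known to linearise the positive definite completion problem for cycles and for graphs without a $K_4$ minor \cite{BJT,Laurent}. For even $\delta$, they also make the integral in Equation~(\ref{eq:fourier}) accessible by residues.

\begin{proof}[Proof of Theorem~\ref{thm:even}]
Rescaling $K$ shows that $\const_\G(\delta,D)$ equals $\prod_vD_{vv}^{-(\delta+\deg v)/2}$ times its value at the correlation matrix of $D$. We may therefore assume that $D$ has unit diagonal. The constant is then an analytic function of the angles $\theta_e$ on a connected open set.

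Let $\mathcal T(\G)$ be the $\C$-algebra generated by the $\theta_e$ and the functions $e^{i\ell}$ and $1/\sin\ell$, where $\ell$ ranges over the non-constant affine functions of the angles with rational slopes and real constant term. Its elements are polynomials in the angles, with coefficients algebraic in the $\cos\theta_e$. We show that $\const_\G(\delta,\cdot)$ agrees with an element of $\mathcal T(\G)$. By analyticity, it suffices to do so on a non-empty open set.

We may assume $n\geq3$. Then $\G$ is a spanning subgraph of a \emph{2-tree}, that is, a chordal graph whose maximal cliques are triangles and whose separators are edges \cite[Section~7.3]{Diestel}. For a 2-tree, each separator contributes $\sin^{\delta+1}\theta_e$ to Equation~(\ref{eq:chordal}). Each triangle contributes the integer power $-\frac{\delta+2}2$ of its determinant
\[
4\sin\sigma\,\sin(\sigma-\theta_1)\sin(\sigma-\theta_2)\sin(\sigma-\theta_3),\qquad\sigma=\tfrac12(\theta_1+\theta_2+\theta_3).
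\]
The claim thus holds for 2-trees. It remains to pass from a graph $\G^*=\G+ac$ to $\G$.

Substitute $t=\cos\theta$ in Equation~(\ref{eq:fourier}), with $0<\operatorname{Re}\theta<\pi$. The line of integration becomes a curve $\gamma$ with unbounded imaginary part in both directions, which crosses the real axis only at $\theta_0=\arccos D_{ac}$. Orienting $\gamma$ upwards, we have
\[
\const_\G(\delta,D)=\frac1{2\pi i}\int_\gamma f(\theta)\dd\theta,\qquad f(\theta)=\sin\theta\cdot\const_{\G^*}(\delta,D[\cos\theta]).
\]
By the induction hypothesis and analytic continuation,
\[
f(\theta)=\sum_j\theta^jR_j(\theta),
\]
where the sum is finite and each $R_j$ is a rational function of $e^{i\theta/k}$, for some positive integer $k$. The poles of the $R_j$ are real, and are affine functions of the other angles with rational slopes. We restrict the other angles to a small open set on which distinct such functions take distinct values, and choose $\theta_0$ away from the poles.

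By Equation~(\ref{eq:decay}), $f$ tends to zero at both ends of $\gamma$. It follows that every $R_j$ decays exponentially as $\operatorname{Im}\theta\to\pm\infty$. Otherwise, among the $R_j$ with the largest exponential growth rate, the one with the largest $j$ would dominate the sum.

Choose polynomials $P_j$ with $P_j(\theta+2\pi k)-P_j(\theta)=\theta^j$, and put $g=\sum_jP_jR_j$. Then $g(\theta+2\pi k)-g(\theta)=f(\theta)$. The residue theorem between $\gamma$ and $\gamma+2\pi k$ gives
\begin{equation}\label{eq:residue}
\const_\G(\delta,D)=\sum_{\theta_0<\theta<\theta_0+2\pi k}\Res_\theta\, g .
\end{equation}
This is a finite sum. At each pole, a factor $1/\sin\ell$ is either singular for all values of the other angles, with constant Laurent coefficients, or regular, with Taylor coefficients in $\mathcal T(\G)$. The other generators also have Taylor coefficients in $\mathcal T(\G)$. Hence every residue lies in $\mathcal T(\G)$.
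\end{proof}

As an illustration, let $\G$ be the cycle $abcd$ and $\G^*=\G+ac$. For even $\delta$ and $D$ with unit diagonal, Equation~(\ref{eq:residue}) becomes
\[
\frac{\const_\G(\delta,D)}{\const_{\G^*}(\delta,I_4)}
=\frac1{2\pi}\sum_{\theta_0<\theta<\theta_0+2\pi}\Res_\theta\;\theta\left(\frac{\sin^2\theta}{q_b(\cos\theta)\,q_d(\cos\theta)}\right)^{\frac{\delta+2}2},
\]
with poles at $\pm\theta_{ab}\pm\theta_{bc}$ and $\pm\theta_{ad}\pm\theta_{dc}$ modulo $2\pi$. For $\delta=2$ and $D=I_4$, the function is $\theta/\sin^4\theta$, with residue $\frac23$ at $\pi$ and at $2\pi$. The ratio is then $\frac2{3\pi}$, in agreement with the direct evaluation $\frac1{2\pi}\int_{\mathbb R}(1+x^2)^{-5/2}\dd x$ of Equation~(\ref{eq:fourier}).

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
Part (i) follows from Theorems~\ref{thm:main} and~\ref{thm:even}.

For (ii), let $\G^+$ be a graph $\G$ on $n$ vertices together with a vertex $0$ adjacent to all of them. Integrating over row $0$ of $K$ gives
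\[
\const_{\G^+}(\delta,D)=c\,D_{00}^{-\frac{\delta+n}2}\,\const_\G(\delta+1,D/D_{00}),
\]
where $c>0$ is a constant and $D/D_{00}$ is the Schur complement. So $\LL(\G^+)$ contains the odd integers, and Theorem~\ref{thm:main} gives equality.

For (iii), suppose that $\LL(\G)$ is not empty. Then it contains a large integer $\delta$ for which $(\G,\delta)$ is solvable. We can merge two consecutive rows of a grid by contracting the edges between them from left to right, and each of these contractions is of the kind allowed by Lemma~\ref{lem:move}(ii). The same holds for columns. Solvability therefore passes to the $2\times2$ grid, which is the cycle of length 4, and to the $3\times3$ grid. From the latter it passes to the wheel with four spokes, by contracting one edge at each corner.

For the cycle $\lambda=\mu=\frac{\delta+2}2$, and for the wheel $\lambda=\mu=\frac{\delta+3}2$. One of these is not an integer, which contradicts Proposition~\ref{prop:core}.
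\end{proof}

\section{Conclusions}

Roverato's conjecture cannot be repaired by choosing a different closed form. Chordal graphs are exactly those for which a closed form exists for two consecutive values of $\delta$, or for a single non-integer value. The obstruction is a hypergeometric function with a logarithmic singularity, which every non-chordal graph produces as some of its correlations become extreme.

For integer $\delta$, the usual case in applications, parity decides. With the common prior value $\delta=3$ and an odd number of observations, the posterior normalising constant is elementary for every graph without a $K_4$ minor. With one more observation, it has no closed form unless the graph is chordal. Since the constant factorises over clique separators \cite{Roverato}, the elementary formulae extend to graphs whose prime components are complete or have no $K_4$ minor. They provide exact values against which Monte Carlo schemes and saddle-point expansions can be tested, though the number of residues may grow quickly with the size of the graph.

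Two questions remain. First, the proof finds an excluded parity for each non-chordal graph, but it does not always decide the other one. A graph-theoretic description of the three cases in Theorem~\ref{thm:main} is open. Second, our notion of closed form does not admit general hypergeometric functions, and it would be interesting to know which graphs can be handled once these are allowed.

\appendix
\section{Differential equations for the normalising constant}\label{app}

We prove Lemma~\ref{lem:shift} using Bernstein's method \cite{Bernstein}. Let $r$ be the dimension of $\mathbb S^n(\G)$, let $f$ be the determinant on this space, and put $\beta=\frac{\delta-2}2$. Then $\const_\G(\delta,\cdot)$ is the Laplace transform of the function equal to $f^\beta$ on $\mathbb S^n_{++}(\G)$ and zero elsewhere. This function has any prescribed number of continuous derivatives once $\beta$ is large. Up to non-zero constants, the transform turns multiplication by a coordinate $K_e$ into $\partial/\partial D_e$, and $\partial/\partial K_e$ into multiplication by $D_e$.

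(i) Fix a coordinate $K_e$. For multi-indices $\kappa$ and integers $j\geq0$ with $|\kappa|+j\leq k$, consider the functions $\partial^\kappa(K_e^jf^\beta)$. There are $\binom{k+r+1}{r+1}$ of them. Each equals $f^{\beta-k}$ times a polynomial in $K$ of degree at most $(n+1)k$, with coefficients in $\C[\beta]$. Such polynomials span a space of dimension $O(k^r)$ over $\C(\beta)$. For large $k$ there is therefore a non-trivial linear relation between these functions, with coefficients in $\C[\beta]$.

The relation remains non-trivial for all large real $\beta$. Its Laplace transform is a non-trivial linear differential equation for $\const_\G(\delta,\cdot)$, which involves only $\partial/\partial D_e$ and has coefficients in $\C[D]$. We have one such equation for each coordinate, and the constant does not depend on the other entries of $D$. Hence all partial derivatives reduce to finitely many over $\C(D)$.

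(ii) The fields in the definition of a closed form are closed under differentiation. Multiplication by $f$ shows that $\const_\G(\delta+2,\cdot)$ is obtained from $\const_\G(\delta,\cdot)$ by a differential operator with constant coefficients. This proves one direction.

For the other, let $b$ be the Bernstein--Sato polynomial of $f$, so that
\[
P(\beta)f^{\beta+1}=b(\beta)f^\beta
\]
for a differential operator $P(\beta)$ with coefficients polynomial in $K$ and $\beta$ \cite{Bernstein}. The roots of $b$ are negative rational numbers \cite{Kashiwara}. The largest is minus the supremum of those $c$ for which $|f|^{-2c}$ is locally integrable on $\C^r$ \cite[Theorem~10.6]{Kollar}.

For $0<c<1$, the integral of $|xw+y|^{-2c}$ over $w$ in a fixed complex disc is at most a constant times $|x|^{-2c}$, uniformly in $y$. The determinant is affine in $K_{nn}$, with a principal minor as its leading coefficient. Integrating over the diagonal entries in turn shows that $|f|^{-2c}$ is locally integrable for every $c<1$. Hence $b(\beta)\neq0$ for $\beta>-1$.

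Taking Laplace transforms, for large $\beta$ we obtain
\[
b(\beta)\,\const_\G(\delta,\cdot)=\hat P(\beta)\,\const_\G(\delta+2,\cdot),
\]
where $\hat P(\beta)$ is a differential operator with coefficients polynomial in $D$ and $\beta$. Both sides are analytic for $\operatorname{Re}\beta>-1$, so the identity holds for all $\delta>0$. Thus $\delta+2\in\LL(\G)$ implies $\delta\in\LL(\G)$. \qed

\end{document}
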